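\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vb}{\mathbf{v}}
\renewcommand{\a}{\mathbf{a}}
\newcommand{\ep}{\epsilon}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\sprt}{\mathrm{sprt}\,}
\allowdisplaybreaks

\title{Nearly Optimal Dimension-Free Generalization Error of\\ Normalizing Flows with Stochastic Interpolants}
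\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early stopping is a standard explanation of why generative models generalize.
For normalizing flows with stochastic interpolants and random feature velocity fields, Yang (2022) gave a Wasserstein error bound of order $n^{-1/8}$, with a constant that is exponential in the RKHS norm of the target velocity.
We show that this norm is infinite for every target, so that the bound never applies, and we prove a stronger estimate for the same model and training rule.
The target velocity only needs to lie in an interpolation space $\HS^r$ with $0<r<1$, which we verify for broad classes of distributions.
Under moment conditions of order $2m$, the Hellinger error at early stopping is $O(n^{-(r-2/m)/(2+2r)})$.
The exponent approaches $1/4$, and the constant is linear in the norm and has no explicit dependence on the dimension.
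The target is not smoothed and its velocity need not be continuous.
No estimator attains an exponent above $r/(2+2r)$ in all dimensions.
In fixed dimension, the model learns smooth targets at rates arbitrarily close to $n^{-1/2}$.
\end{abstract}

\tableofcontents

\section{Introduction}

A generative model is trained on finitely many samples, and the minimizer of its loss does nothing but reproduce them.
The main result of Yang \cite{yang} explains why such models are useful nonetheless: if training is stopped early, the test error is $O(n^{-\alpha})$ with $\alpha$ independent of the dimension $d$.
The exponent is $1/4$ for the bias-potential model, $1/6$ for a simplified GAN, and $1/8$ for the normalizing flow with stochastic interpolants \cite{albergo,liu}, now also known as flow matching.

We study the third estimate, the only one of the three in which a generator is trained.
Let $\HS$ be the space of sigmoid random feature functions, and let $V_*$ be the velocity field that carries the base distribution to the target $P_*$.
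Theorem 6.6 of \cite{yang} states that if $V_*$ lies in a subspace $\HS^2\subseteq\HS$, then the distribution $P_t^{(n)}$ obtained from $n$ samples at training time $t\geq1$ satisfies
\begin{equation}
\label{eq. old}
W_2(P_*,P_t^{(n)}) \lesssim \exp\big(\|V_*\|_{\HS}\big)\Big(\frac{\|V_*\|_{\HS^2}}{\sqrt t}+\frac{t^{3/2}}{\sqrt n}\Big)
\end{equation}
This leaves three questions.

\textbf{1. Scope.}
The field $V_*$ is a conditional expectation with a rigid structure, and it is not clear which targets satisfy $V_*\in\HS$.

\textbf{2. The exponential factor.}
The prefactor in (\ref{eq. old}) is of Gr\"onwall type.
It can bring back the curse of dimensionality: even to transport the unit Gaussian to itself, an accurate field needs norm at least $2d$ (Remark \ref{remark. norm}).

\textbf{3. The rate.}
It is suggested in \cite{yang} that the exponents can be improved, but no lower bound is given.

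\vspace{0.5em}
Our answers are as follows.
\begin{enumerate}
\item No target satisfies $V_*\in\HS$.
On the scale of spaces $\HS^r$, where $\HS^1=\HS$, the hypothesis $V_*\in\HS^r$ always fails for $r\geq 1$.
For heavy-tailed features, it holds for all $r<1$ on a large class of smooth targets.

\item For $V_*\in\HS^r$ and under moment conditions of order $2m$, we replace (\ref{eq. old}) by the Hellinger bound
\begin{equation*}
\Hel(P_*,P_t^{(n)}) \lesssim t^{1/m}\Big(\frac{\|V_*\|_{\HS^r}}{t^{r/2}}+\sqrt{\frac tn}\Big)
\end{equation*}
The exponential factor is gone, and the early-stopping exponent tends to $1/4$ as $r\to1$ and $m\to\infty$.
A network with $t$ neurons obeys the same bound.
The rate carries over to $W_1$ for compactly supported targets, and to $W_2$ under a Poincar\'e inequality.

\item For every $r$, the exponent is within $1/m$ of the best one that any estimator can attain in all dimensions.
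If the constants may depend on $d$, the exponent can be raised arbitrarily close to $1/2$.
\end{enumerate}
Our hypotheses on the target are weaker than those of \cite{yang}.
In exchange, we ask for higher moments of the feature distribution and of the log-curvature of the base distribution, both of which are chosen by the user.

Section \ref{sec. framework} describes the model.
Section \ref{sec. approximation} locates the target velocity in the scale $\HS^r$.
Section \ref{sec. generalization} states the upper and lower bounds, and Section \ref{sec. discussion} lists what remains open.
The proofs are collected in Section \ref{sec. proof}.

\vspace{0.5em}
The closest earlier works are the following.

\textbf{Generalization ability}:
The approach of \cite{yang} was applied to diffusion models in \cite{li}.
For flow matching, \cite{fukumizu,kunkel} obtain dimension-dependent rates over smoothness classes, without an analysis of training.
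For networks trained by gradient descent, \cite{he} proves a $W_1$ bound of order $n^{-1/(2d+4)}$ up to logarithms.
A sample size $\tilde O(\ep^{-4})$ is obtained in \cite{gaur}, where the stability of the flow, a Polyak--\L ojasiewicz inequality and a bound on the approximation error are assumed.
The exponent $r/(2+2r)$ is classical for the $L^2$ error of kernel regression \cite{lin}.
Our bounds on the $L^2$ error of the velocity adapt known arguments \cite{bousquet,lei,guo,rudi}, and the main work is to pass from that error to the generated distribution.

\textbf{Stability of flows}:
A small $L^2$ error alone does not make a sampler accurate \cite{zhou}.
The usual bounds are exponential in a Lipschitz constant \cite{albergo,benton}, which can be controlled for weakly log-concave targets \cite{stephanovitch}.
We borrow from Huang, Huang and Lin \cite{huang} the idea of avoiding Gr\"onwall's inequality by bounding the weighted divergence of the error through Gagliardo--Nirenberg interpolation.
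They obtain a total variation bound $d^{3/4}\ep^{1/2}$ from a score error $\ep$, and note that more derivatives give $\ep^{1-1/k}$.
Their argument uses pointwise derivative bounds for the exact score, so it either terminates the flow early or requires a smooth target.
Ours never differentiates $V_*$, has dimension-free constants, allows non-Gaussian bases, and reaches the terminal time.

\textbf{Regularity of the velocity}:
The discontinuity of $V_*$ was observed in \cite{mena} for uniform distributions on an interval.
Proposition \ref{prop. empty} shows that this obstruction is always present for compact supports.

\section{Framework}
\label{sec. framework}

We use the model of \cite{yang}.
Denote by $|\cdot|$ the Euclidean norm of vectors and the Frobenius norm of tensors, by $\nabla$ the gradient in $\x$, by $\N$ the unit Gaussian, and by $C_b^j$ the functions whose derivatives of order $0,\dots,j$ are bounded and continuous.
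The training time is $t$ and the flow time is $\tau$.

\subsection{Distribution representation and loss}

Let $X_0\sim\prob$ and $X_1\sim P_*$ be independent draws from the base and target distributions on $\R^d$, with finite second moments. Set
\begin{equation*}
D=X_1-X_0,\quad S^2=\E|D|^2,\quad X_\tau=X_0+\tau D,\quad \mu_\tau=\law(X_\tau),\quad dM_*=d\mu_\tau\,d\tau
\end{equation*}
for $\tau\in[0,1]$. The target velocity is $V_*(\x,\tau)=\E[D\,|\,X_\tau=\x]$, and the loss is
\begin{equation*}
L(V)=\frac12\int_0^1\E|V(X_\tau,\tau)-D|^2d\tau=L(V_*)+\frac12\|V-V_*\|_{L^2(M_*)}^2
\end{equation*}
Let $G^V_\tau$ be the flow map of $\dot\x=V(\x,\cdot)$ from time $\tau$ to time $1$.
The distribution generated by $V$ is $G^V_0\#\prob$.

\subsection{Function representation}

\begin{definition}[Random feature fields]
Let $\sigma(y)=1/(1+e^{-y})$ and let $\rho$ be a distribution of $\theta=(\w,u,b)\in\R^{d+2}$.
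The space $\HS$ consists of the fields
\begin{equation*}
V_\a(\x,\tau)=\int \a(\theta)\,\sigma(\w\cdot\x+u\tau+b)\,d\rho(\theta),\quad \a\in L^2(\rho,\R^d)
\end{equation*}
with the norm $\|V\|_\HS=\inf\{\|\a\|_{L^2(\rho)} : V_\a=V\}$.
\end{definition}

\begin{definition}[Interpolation spaces]
Let $\Phi$ be the operator $\a\mapsto V_\a$ into $L^2(M_*,\R^d)$, and let $K=\Phi\Phi^*$, so that $0\leq K\leq I$.
For $r>0$, let $\HS^r$ be the range of $K^{r/2}$, with $\|V\|_{\HS^r}=\inf\{\|g\|_{L^2(M_*)} : K^{r/2}g=V\}$.
\end{definition}

These spaces decrease with $r$. Up to null sets, $\HS^1=\HS$, and $\HS^2$ is the space in (\ref{eq. old}).

\begin{assumption}
\label{assume}
There are an integer $m\geq3$ and a constant $\Lambda\geq1$ such that:
\begin{enumerate}
\item[(a)] $\int(|\w|^2+u^2)^m d\rho\leq\Lambda^{2m}$.
\item[(b)] $\prob$ has a density $p\in C_b^2$, and $\E[\kappa(X_0)^m]\leq\Lambda^{2m}$, where $\kappa$ is the positive part of the largest eigenvalue of $-\nabla^2\log p$ on $\{p>0\}$.
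\item[(c)] $\E|\vb\cdot D|^{2m}\leq\Lambda^{2m}$ for all unit vectors $\vb$.
\end{enumerate}
\end{assumption}

The conditions of \cite{yang} imply (a) and (b) with $m=1$, and (c) with every $m$.
The unit Gaussian has $\kappa\equiv1$, and compactly supported examples are given in Section \ref{sec. approximation}.
Our standard example for (a) is the Student distribution $\rho_m$, with density proportional to $(1+c|\theta|^2)^{-(d+2m+3)/2}$ and with $c$ chosen so that $\int|\theta|^2d\rho_m=1$.
It satisfies Assumption 3.2 of \cite{yang}, and it satisfies (a) with a constant depending only on $m$.

\subsection{Training rule and test error}

The empirical loss $L^{(n)}$ is obtained from $L$ by drawing $X_1$ uniformly from i.i.d.\ samples $\x_1,\dots,\x_n\sim P_*$.
Let $\a_t,\a_t^{(n)}$ be the gradient flows of $L,L^{(n)}$ in $L^2(\rho,\R^d)$ started from zero.
Denote their fields by $V_t,V_t^{(n)}$, and the distribution generated by $V_t^{(n)}$ by $P_t^{(n)}$.

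The test error is the Hellinger distance
\begin{equation*}
\Hel(P,Q)^2=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2
\end{equation*}
It dominates $\sup_E|P(E)-Q(E)|$.
It also detects memorization, since it takes its maximal value $\sqrt2$ between a density and an empirical distribution.

\section{Approximation of the Target Velocity}
\label{sec. approximation}

\begin{proposition}
\label{prop. empty}
If $\prob$ is not a point mass, then for every target $P_*$, no bounded continuous field on $\R^d\times[0,1]$ equals $V_*$ $M_*$-almost everywhere.
In particular, $V_*\notin\HS^r$ for every $r\geq1$ and every $\rho$.
\end{proposition}

Thus the hypothesis of (\ref{eq. old}) is never met.
Corollary 6.7 of \cite{yang} addresses general targets, but it has an additional term that does not decay with $n$.
Below $r=1$, there are many admissible targets.

\begin{definition}[Regular densities]
A density $p\in C^\infty(\R^d)$ is regular if for all integers $i,j\geq0$ and all $\eta\in(0,1)$, there is a constant $C$ such that $(1+|\x|)^j|\nabla^ip(\x)|\leq Cp(\x)^{1-\eta}$ for all $\x$.
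\end{definition}

Examples are Gaussians, their convolutions with compactly supported measures, and the bump function $c\exp(-1/(1-|\x|^2))$ on the unit ball.
The class is closed under invertible affine maps, products and finite mixtures, so supports may be compact or disconnected.
A regular base and a regular target satisfy (b) and (c) for every $m$, because $\kappa\leq Cp^{-2\eta}$ and $p$ decays faster than any power.

\begin{proposition}
\label{prop. regular}
Let $\rho=\rho_m$. If $\prob$ and $P_*$ have regular densities, then $V_*\in\HS^r$ for every $r<1$.
\end{proposition}

Examples with finite smoothness appear in the proof of Theorem \ref{thm. lower}.

\begin{remark}[Size of the exponential factor]
\label{remark. norm}
\normalfont
Let $\prob=P_*=\N$ and $\int|\w|^2d\rho\leq1$.
Then $V_*=(2\tau-1)\x/(\tau^2+(1-\tau)^2)$, so $\int_0^{1/2}\nabla\cdot V_*\,d\tau=-\frac d2\log2$.
Every $V\in\HS$ has $|\nabla\cdot V|\leq\|V\|_\HS/4$.
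Gaussian integration by parts over $\tau\leq1/2$ gives
\begin{equation*}
\|V\|_\HS/8\geq\tfrac d2\log 2-\sqrt d\,\|V-V_*\|_{L^2(M_*)}
\end{equation*}
Hence an error below $\sqrt d/12$ already forces $\exp\|V\|_\HS\geq e^{2d}$.
\end{remark}

\section{Generalization Error}
\label{sec. generalization}

\subsection{Dimension-free estimate}

\begin{theorem}
\label{thm. main}
Given Assumption \ref{assume}, let $2/m\leq r<1$ and suppose that $R=\|V_*\|_{\HS^r}<\infty$.
Then for all $1\leq t\leq n$,
\begin{equation}
\label{eq. main}
\E\big[\Hel(P_*,P_t^{(n)})^2\big]^{1/2}\leq C_m\Lambda^3\,t^{1/m}\Big(\frac{R}{t^{r/2}}+S\sqrt{\frac tn}\Big)
\end{equation}
where $C_m$ depends only on $m$.
\end{theorem}

\begin{corollary}
\label{cor. main}
Under the conditions of Theorem \ref{thm. main}, the stopping time $T=n^{1/(1+r)}$ gives
\begin{equation*}
\E\big[\Hel(P_*,P_T^{(n)})^2\big]^{1/2}\leq C_m\Lambda^3(R+S)\,n^{-\frac{r-2/m}{2+2r}}
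\end{equation*}
\end{corollary}

For regular densities and $\rho=\rho_m$, every exponent below $\frac14-\frac1{2m}$ is attained, which exceeds $1/8$ once $m\geq5$.
The constant $S$ is at most twice the support radius that appears in the bound of \cite{yang}.

The mechanism is the following deterministic estimate, which replaces Gr\"onwall's inequality.

\begin{theorem}[Stability]
\label{thm. stability}
Under the conditions of Theorem \ref{thm. main}, for every $V\in\HS$ and every $t\geq1$,
\begin{equation*}
\Hel(P_*,G^V_0\#\prob)\leq C_m\Lambda^3\,t^{1/m}\Big(\|V-V_*\|_{L^2(M_*)}+\frac{\|V\|_\HS}{\sqrt t}+\frac R{t^{r/2}}\Big)
\end{equation*}
\end{theorem}

For instance, if the $L^2$ error is $\ep>0$ and $B\geq\max(\|V\|_\HS,R,\ep)$, then $t=(B/\ep)^{2/r}$ gives a bound of order $\ep(B/\ep)^{2/(mr)}$.
The exponential of the norm has become a small power.

A continuum of features is not needed.

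\begin{proposition}[Finite width]
\label{prop. width}
Under the conditions of Theorem \ref{thm. main}, train the model with $\rho$ replaced by the empirical distribution of $N\geq t$ i.i.d.\ draws from $\rho$, independent of the data.
Then the expected Hellinger error is bounded by the right side of (\ref{eq. main}), with a larger $C_m$.
\end{proposition}

\subsection{Wasserstein error}

Let $\Pi_A$ be the projection onto the centered ball of radius $A$, and let $e_A=\E[(|X_1|-A)_+^2]^{1/2}$.
We say that $P_*$ has Poincar\'e constant $C_P$ if $\mathrm{Var}_{P_*}(\phi)\leq C_P\int|\nabla\phi|^2dP_*$ for all smooth $\phi$.

\begin{proposition}
\label{prop. W2}
For any distribution $Q$, with $h=\Hel(P_*,Q)$,
\begin{equation*}
W_1(P_*,\Pi_A\#Q)\leq2Ah+e_A,\qquad W_2(P_*,\Pi_A\#Q)\leq2A\sqrt h+e_A
\end{equation*}
If $P_*$ has Poincar\'e constant $C_P$, then $W_2(P_*,\Pi_A\#Q)\leq(6\sqrt{C_P}+3A)h+e_A$.
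\end{proposition}

Suppose, as in \cite{yang}, that $\prob$ and $P_*$ are supported in a ball of radius $A_0$, so that $e_{A_0}=0$.
The projected samples then attain the rate of Corollary \ref{cor. main} in $W_1$, and also in $W_2$ if $C_P<\infty$.
(The hypothesis of (\ref{eq. old}) would make $P_*$ a Lipschitz image of $\prob$, and so would pass any Poincar\'e inequality from the base to the target.)

The projection can also be omitted, because it does nothing when $A=A_0+\|V_T^{(n)}\|_\HS$.
By (\ref{eq. L2 final}) below and the Cauchy--Schwarz inequality,
\begin{equation*}
\E\,W_2(P_*,P_T^{(n)})\leq C_m\Lambda^3(R+S)\big(\sqrt{C_P}+A_0+R+S\big)\,n^{-\frac{2r-1-2/m}{2+2r}}
\end{equation*}
and this exponent also tends to $1/4$.

\subsection{Lower bound}

\begin{theorem}
\label{thm. lower}
Let $\prob=\N$, $\rho=\rho_m$ and $0<r<1$. Set $k=\lceil d/2\rceil+m+2$ and $s=\lfloor rk\rfloor+1$.
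There are constants $R,\Lambda,c>0$, depending only on $d,m,r$, such that for every $n$ and every estimator $\hat Q$ based on $n$ samples,
\begin{equation*}
\sup_{P_*}\E\,\Hel(P_*,\hat Q)\geq c\,n^{-\frac s{2s+d}},\qquad \sup_{P_*}\E\,W_1(P_*,\hat Q)\geq c\,n^{-\frac{s+1}{2s+d}}
\end{equation*}
The suprema are over targets that satisfy Assumption \ref{assume}, $\|V_*\|_{\HS^r}\leq R$ and $C_P\leq3$.
\end{theorem}

Both exponents tend to $r/(2+2r)$ as $d\to\infty$.
Hence no bound $Cn^{-\alpha}$ with $\alpha>r/(2+2r)$ holds in all dimensions in $\Hel$, $W_1$ or $W_2$, even if $C$ depends arbitrarily on $d,R,\Lambda$.

\subsection{Fixed dimension}

The lower bound approaches this exponent when $d\gg m$. In the opposite regime, the model can be trained longer and converges faster.

\begin{theorem}
\label{thm. fixed}
Under the conditions of Theorem \ref{thm. main}, the stopping time $T=n$ gives
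\begin{equation*}
\E\,\Hel(P_*,P_T^{(n)})\leq C\,n^{-r/2+4d/m}
\end{equation*}
with $C$ independent of $n$.
In particular, let $0<\eta\leq1/2$ and $\rho=\rho_m$ with $m\geq8d/\eta$.
Then the error is $O(n^{-1/2+\eta})$ for all regular base and target densities.
\end{theorem}

\section{Discussion}
\label{sec. discussion}

The velocity of a stochastic interpolant never belongs to the RKHS of its model, and for compact supports it is not even continuous.
Nevertheless, approximability at a polynomial rate is enough for generalization.
The base distribution supplies the smoothness needed to integrate by parts, and the features supply the derivatives of the error.
As a result, the deterministic sampler loses only a factor $t^{1/m}$ relative to the regression problem.

Several questions remain.
\begin{itemize}
\item Moments: The upper and lower exponents differ by $1/(m+mr)$, and features with only two moments are not covered. Our bounds are in expectation, without exponential tails.
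\item Wasserstein error: Without a Poincar\'e inequality, our $W_2$ exponents are half of the Hellinger exponents.
\item Size of the norm: As with (\ref{eq. old}), the dimension can enter through the norm of $V_*$. Proposition \ref{prop. regular} does not track this dependence.
\item Singular targets: Taking $V=V_t$ and $t\to\infty$ in Theorem \ref{thm. stability} shows that $V_*\in\HS^r$ with $r>2/m$ forces $P_*$ to have a density. We do not settle the convergence to arbitrary targets conjectured in \cite{yang}.
\end{itemize}

\section{Proofs}
\label{sec. proof}

\subsection{Approximation of the target velocity}

\begin{proof}[Proof of Proposition \ref{prop. empty}]
Suppose that $V$ is such a field.
For bounded continuous $f$, the function $\tau\mapsto\E[(V(X_\tau,\tau)-D)f(X_\tau)]$ is continuous and vanishes almost everywhere.
Hence $V(X_\tau,\tau)=\E[D|X_\tau]$ for every $\tau\in[0,1]$. By independence,
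\begin{equation*}
V(\x,0)=\E X_1-\x\ \text{ on }\sprt\prob,\qquad V(\x,1)=\x-\E X_0\ \text{ on }\sprt P_*
\end{equation*}
Since $V$ is bounded, both supports are compact.

Choose a unit vector $\vb$ such that $\vb\cdot X_0$ is not constant.
Let $\z_0,\z_1$ maximize $\vb\cdot\x$ over the two supports, and let $\z_\tau=(1-\tau)\z_0+\tau\z_1$ for $0<\tau<1$.
The event $\{|X_\tau-\z_\tau|<\ep\}$ has positive probability, and on it
\begin{equation*}
(1-\tau)\,\vb\cdot(\z_0-X_0)+\tau\,\vb\cdot(\z_1-X_1)<\ep
\end{equation*}
with both terms nonnegative.
Averaging $\vb\cdot D$ over this event and letting $\ep\to0$ gives $\vb\cdot V(\z_\tau,\tau)=\vb\cdot(\z_1-\z_0)$.
As $\tau\to1$, the left side tends to $\vb\cdot(\z_1-\E X_0)$.
So the mean of $\vb\cdot X_0$ equals its maximum, which is a contradiction.

Finally, for $r\geq1$ the range of $K^{r/2}$ lies in the range of $K^{1/2}$, which equals the range of $\Phi$. Every $V_\a$ is bounded and continuous.
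\end{proof}

In the rest of this subsection, constants may depend on $d$. We write $W^k$ for the $L^2$ Sobolev space of order $k=\lceil d/2\rceil+m+2$ over $\R^{d+1}$.

\begin{lemma}
\label{lemma. Sobolev}
Let $\rho=\rho_m$, let $M_*$ have moments of all orders, and let $0<r_0\leq1$.
Suppose that for every $\eta>0$ and $t\geq1$ there is $f\in W^k$ with
\begin{equation*}
\|f-V_*\|_{L^2(M_*)}^2+t^{-1}\|f\|_{W^k}^2\leq C_\eta t^{\eta-r_0}
\end{equation*}
Then $V_*\in\HS^r$ for all $r<r_0$. Its norm is bounded in terms of $d,m,r,r_0$, the constants $C_\eta$ and the moments of $M_*$.
\end{lemma}

\begin{proof}
We use a Fourier representation as in \cite{hornik}.
The function $\psi(y)=\sigma(y+1)-\sigma(y-1)$ is $O(e^{-|y|})$, and $c_\psi=\int\psi(y)e^{-iy}dy=2\pi\sin(1)/\sinh\pi\neq0$.
Thus $e^{iy}=c_\psi^{-1}\int\psi(y+b)e^{-ib}db$.
Write $\z=(\x,\tau)$ and $f(\z)=\int\hat f(\xi)e^{i\xi\cdot\z}d\xi$. Since $2k>d+1$, we have $\|\hat f\|_{L^1}\leq C\|f\|_{W^k}$.
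For $A\geq1$, define
\begin{equation*}
f_A(\z)=c_\psi^{-1}\,\mathrm{Re}\iint_{|b|\leq A(1+|\xi|)}\hat f(\xi)e^{-ib}\psi(\xi\cdot\z+b)\,db\,d\xi
\end{equation*}
If $|\z|\leq A$, the omitted values of $b$ satisfy $|\xi\cdot\z+b|\geq A$. Hence
\begin{equation*}
|f-f_A|(\z)\leq C\|f\|_{W^k}\big(e^{-A}+\mathbf 1_{|\z|>A}\big)
\end{equation*}
and so $\|f-f_A\|_{L^2(M_*)}\leq C_jA^{-j}\|f\|_{W^k}$ for every $j$.

The field $f_A$ is a Lebesgue integral of the features $\sigma(\xi\cdot\z+b)$, with a coefficient bounded by $C|\hat f(\xi)|$ and supported in $|b|\leq2A(1+|\xi|)$.
The density of $\rho_m$ is at least $c(1+|\theta|)^{1-2k}$, so
\begin{equation*}
\|f_A\|_\HS^2\leq C\int|\hat f(\xi)|^2\big(A(1+|\xi|)\big)^{2k}d\xi\leq CA^{2k}\|f\|_{W^k}^2
\end{equation*}
Fix $r'\in(r,r_0)$ and take $A=t^\eta$ with $\eta$ small. Then for all $t\geq1$,
\begin{equation*}
\big\langle V_*,(I+tK)^{-1}V_*\big\rangle=\inf_{V\in\HS}\Big(\|V-V_*\|_{L^2(M_*)}^2+t^{-1}\|V\|_\HS^2\Big)\leq Ct^{-r'}
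\end{equation*}
So the spectral measure of $V_*$ with respect to $K$ gives mass at most $2Ct^{-r'}$ to $[0,1/t]$.
Summing over dyadic intervals, $\|V_*\|_{\HS^r}^2\leq2C\sum_{j\geq0}2^{(j+1)r-jr'}<\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop. regular}]
Let $\pi(\x,\tau)$ be the density of $X_\tau$ and let $J=\pi V_*$. Both are defined for $\tau\in[-1,2]$.
For $\tau\leq2/3$, with $Y=(\x-\tau X_1)/(1-\tau)$,
\begin{equation*}
\pi=(1-\tau)^{-d}\,\E[p(Y)],\qquad J=(1-\tau)^{-d}\,\E[(X_1-Y)p(Y)]
\end{equation*}
Note that $\partial_\tau Y=(Y-X_1)/(1-\tau)$ and $|\x|\leq2|Y|+|X_1|$.
Since $p$ is regular, any $(\x,\tau)$-derivative of these expressions, multiplied by $(1+|\x|)^j$, is bounded by $C\,\E[(1+|X_1|)^lp(Y)^{1-\eta}]$ for some $l$.
H\"older's inequality gives
\begin{equation}
\label{eq. regular}
(1+|\x|)^j\big(|\partial^\alpha\pi|+|\partial^\alpha J|\big)\leq C_{j,\alpha,\eta}\,\pi^{1-\eta}
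\end{equation}
For $\tau\geq1/3$, the same bound follows by exchanging the roles of $X_0$ and $X_1$.

Choose smooth cutoffs with values in $[0,1]$: let $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$, and let $\zeta=1$ on $[0,1]$ have compact support in $(-1,2)$.
Define $f=\zeta(\tau)\chi(t\pi)J/\pi$.
By (\ref{eq. regular}), $f$ is supported in $\{|\x|\leq Ct^\eta\}$.
Each of its derivatives of order at most $k$ is a sum of products of a bounded function and at most $k+1$ factors of the form $\partial^\alpha\pi/\pi$ or $\partial^\alpha J/\pi$.
Each such factor is $O(t^\eta)$ on $\{\pi\geq1/t\}$, so $\|f\|_{W^k}\leq Ct^{(k+1+d)\eta}$. Moreover,
\begin{equation*}
\|f-V_*\|_{L^2(M_*)}^2\leq\int_0^1\int_{0<\pi\leq2/t}\frac{|J|^2}{\pi}\,d\x\,d\tau\leq Ct^{2\eta-1}\int(1+|\x|)^{-d-1}d\x
\end{equation*}
Since $\eta$ is arbitrarily small, Lemma \ref{lemma. Sobolev} applies with $r_0=1$.
\end{proof}

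\subsection{Stability of the flow}

In this subsection, Assumption \ref{assume} holds, $C$ depends only on $m$, and $q=2m/(m-1)$.
Differentiation under the integral and the Cauchy--Schwarz inequality show that every $F\in\HS$ is $C^m$, with
\begin{equation}
\label{eq. derivatives}
|\nabla^jF|\leq(c_1\Lambda)^j\|F\|_\HS\quad(0\leq j\leq m),\qquad|\partial_\tau F|\leq\Lambda\|F\|_\HS
\end{equation}
where $c_1\geq1$ depends only on $m$.

\begin{lemma}[Integration by parts]
\label{lemma. parts}
Let $\tau<1$ and $\lambda=\Lambda/(1-\tau)$.
For finite families $F=(F_\alpha)$ of $C_b^1$ vector fields and $\phi=(\phi_\alpha)$ of $C_b^1$ functions on $\R^d$,
\begin{equation*}
\Big|\sum_\alpha\int F_\alpha\cdot\nabla\phi_\alpha\,d\mu_\tau\Big|\leq\big(\|\nabla F\|_{L^2(\mu_\tau)}+\lambda\|F\|_{L^q(\mu_\tau)}\big)\|\phi\|_{L^2(\mu_\tau)}
\end{equation*}
\end{lemma}

\begin{proof}
The variable $Y=(1-\tau)X_0$ has a density $\tilde p\in C_b^2$, and the corresponding function $\tilde\kappa$ satisfies $\E[\tilde\kappa(Y)^m]\leq\lambda^{2m}$.
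Let $W=\tau X_1+\eta Z$ with $\eta>0$ and an independent $Z\sim\N$.
Then $Y+W$ has the smooth positive density $g(\x)=\E[\tilde p(\x-W)]$.
At the zeros of $\tilde p$, we have $\nabla\tilde p=0$ and $\nabla^2\tilde p\geq0$.
So for a unit vector $\vb$, the Cauchy--Schwarz inequality gives
\begin{equation*}
-g\,\partial_\vb^2\log g=\frac{(\partial_\vb g)^2}g-\partial_\vb^2g\leq\E\Big[\Big(\mathbf 1_{\tilde p>0}\Big(\frac{(\partial_\vb\tilde p)^2}{\tilde p}-\partial_\vb^2\tilde p\Big)\Big)(\x-W)\Big]\leq g\,\bar\kappa
\end{equation*}
where $\bar\kappa(\x)=\E[\tilde\kappa(Y)\,|\,Y+W=\x]$. By Jensen's inequality, $\|\bar\kappa\|_{L^m(g)}\leq\lambda^2$.

First let each $F_\alpha$ be smooth and compactly supported, and put $f_\alpha=\nabla\cdot(gF_\alpha)/g$.
Then $\int F_\alpha\cdot\nabla\phi_\alpha\,g=-\int f_\alpha\phi_\alpha\,g$.
Integrating by parts twice gives the Bochner identity
\begin{equation*}
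\int f_\alpha^2\,g=\int\Big(\mathrm{Tr}\big[(\nabla F_\alpha)^2\big]-F_\alpha\cdot(\nabla^2\log g)F_\alpha\Big)g\leq\int\big(|\nabla F_\alpha|^2+\bar\kappa|F_\alpha|^2\big)g
\end{equation*}
Sum over $\alpha$ and use $\int\bar\kappa|F|^2g\leq\lambda^2\|F\|_{L^q(g)}^2$.
This proves the claim with $g$ in place of $\mu_\tau$.
It extends to $F\in C_b^1$ by cutoff and mollification.
All integrands in the claim are bounded and continuous, so we can let $\eta\to0$.
\end{proof}

For a time-dependent field $F$, define the seminorm
\begin{equation*}
\Gamma_\tau(F)=\sup\Big\{\int F(\cdot,\tau)\cdot\nabla\phi\,d\mu_\tau~:~\phi\in C_b^1,\ \|\phi\|_{L^2(\mu_\tau)}\leq1\Big\}
\end{equation*}

\begin{lemma}[Interpolation]
\label{lemma. interpolation}
Let $\ep>0$ and $\Theta\geq1$.
If $\|F\|_{L^2(M_*)}\leq\ep$ and $\|F\|_\HS\leq\Theta\ep$, then for every $\tau<1$,
\begin{equation*}
\|F(\cdot,\tau)\|_{L^q(\mu_\tau)}\leq C\Lambda\,\Theta^{\frac3{2m}}\ep,\qquad\Gamma_\tau(F)\leq\frac{C\Lambda^2}{1-\tau}\,\Theta^{\frac3{2m}}\ep
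\end{equation*}
\end{lemma}

\begin{proof}
\textbf{Interpolation in time.}
Consider the random function $f(s)=F(X_s,s)$. Since $X_s$ is affine in $s$,
\begin{equation*}
\sup_s|f^{(m)}(s)|\leq C\|F\|_\HS\Big(\int|\w\cdot D+u|^{2m}d\rho\Big)^{1/2}
\end{equation*}
By (a) and (c), the root mean square of the right side is at most $C\Theta\ep(2\Lambda^2)^m$.
Let $I\subseteq[0,1]$ be an interval of length $l=\Theta^{-1/m}/(2\Lambda^2)$ containing $\tau$, and let $\bar f$ be the Taylor polynomial of $f$ at $\tau$ of degree $m-1$.
Then $\E|f(s)-\bar f(s)|^2\leq C\ep^2$ on $I$.
By the equivalence of norms on polynomials of degree less than $m$, applied to each coordinate,
\begin{equation*}
\E|f(\tau)|^2=\E|\bar f(\tau)|^2\leq\frac Cl\int_I\E|\bar f(s)|^2ds\leq\frac{C\ep^2}l
\end{equation*}
Thus $\|F(\cdot,\tau)\|_{L^2(\mu_\tau)}\leq y_0:=C\Lambda\Theta^{1/(2m)}\ep$, where we may take $y_0\geq\ep$.

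\textbf{Interpolation in space.}
Fix $\tau$, take all norms with respect to $\mu_\tau$, and let $y_j=\|\nabla^jF\|_{L^2}$ for $1\leq j\leq m$.
By (\ref{eq. derivatives}), $|\nabla^jF|\leq(c_1\Lambda)^j\Theta y_0$.
Since $2/q=1-1/m$,
\begin{equation}
\label{eq. Lq}
\|\nabla^jF\|_{L^q}\leq y_j^{1-1/m}\big((c_1\Lambda)^j\Theta y_0\big)^{1/m}
\end{equation}
The case $j=0$ is the first claim.

For $1\leq j<m$, apply Lemma \ref{lemma. parts} with $\phi_\alpha$ ranging over the entries of $\nabla^{j-1}F$ and with the vector fields $\nabla\phi_\alpha$.
This gives $y_j^2\leq y_{j-1}(y_{j+1}+\lambda\|\nabla^jF\|_{L^q})$.
By (\ref{eq. Lq}), it follows that
\begin{equation*}
y_j\geq(c_1\Lambda)^jy_0\quad\Longrightarrow\quad\frac{y_{j+1}}{y_j}\geq\frac{y_j}{y_{j-1}}-\lambda\Theta^{1/m}
\end{equation*}
Suppose that $y_1/y_0>(c_1\Lambda+m\lambda)\Theta^{1/m}$.
By induction, $y_j/y_{j-1}>(c_1\Lambda+(m-j+1)\lambda)\Theta^{1/m}$ for all $j\leq m$.
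Multiplying these inequalities gives $y_m>(c_1\Lambda)^m\Theta y_0$, which contradicts the pointwise bound.
Hence $y_1\leq(c_1\Lambda+m\lambda)\Theta^{1/m}y_0$.
The second claim follows, since $\Gamma_\tau(F)\leq y_1+\lambda\|F\|_{L^q}$ by Lemma \ref{lemma. parts}.
\end{proof}

The next lemma is the dual form of the dynamical description of the Hellinger distance \cite{liero}. We include the short proof.

\begin{lemma}
\label{lemma. Hellinger}
Let $Y_s$, $s\in[s_0,s_1]$, be a random $C^1$ path with $\E\sup_s|\dot Y_s|<\infty$, and let $\gamma$ be positive and continuous.
Suppose that for almost every $s$,
\begin{equation*}
\E[\nabla\phi(Y_s)\cdot\dot Y_s]\leq\gamma(s)\,\E[\phi(Y_s)^2]^{1/2}\quad\text{for all }\phi\in C_b^1
\end{equation*}
Then $\Hel(\law(Y_{s_0}),\law(Y_{s_1}))\leq\frac12\int_{s_0}^{s_1}\gamma$.
Also, $\Hel$ is lower semicontinuous under weak convergence.
\end{lemma}

\begin{proof}
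For any distributions $Q_0,Q_1$,
\begin{equation*}
\Hel(Q_0,Q_1)^2=\sup\Big\{\int\psi\,dQ_1-\int\frac\psi{1-\psi}\,dQ_0~:~\psi\in C_b^1,\ \sup\psi<1\Big\}
\end{equation*}
Indeed, the pointwise optimum is $1-\psi=\sqrt{dQ_0/dQ_1}$, which can be truncated to $[1/j,j]$ and then approximated in $L^1(Q_0+Q_1)$ by $C_b^1$ functions with values in this interval.
The formula implies lower semicontinuity.

After a change of time, we may assume that $[s_0,s_1]=[0,1]$ and that $\gamma$ is constant.
The function $\psi_s=\psi/(1-(1-s)\psi)$ satisfies $\partial_s\psi_s=-\psi_s^2$. Therefore
\begin{equation*}
\frac d{ds}\E[\psi_s(Y_s)]\leq\gamma\,\E[\psi_s(Y_s)^2]^{1/2}-\E[\psi_s(Y_s)^2]\leq\frac{\gamma^2}4
\end{equation*}
Integrate over $s$ and take the supremum over $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm. stability}]
The bound on $\Gamma_\tau$ is not integrable at $\tau=1$.
We therefore switch to more and more accurate fields as $\tau\to1$.

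The population trajectory is $\a_t=\Phi^*\int_0^te^{-sK}V_*\,ds$, so $V_t=(I-e^{-tK})V_*$.
Since $y^{r}e^{-2y}\leq1$ and $(1-e^{-y})^2\leq y^{1-r}$ for $y\geq0$, the spectral theorem gives
\begin{equation}
\label{eq. bias}
\|V_t-V_*\|_{L^2(M_*)}\leq Rt^{-r/2},\qquad\|V_t\|_\HS\leq\|\a_t\|_{L^2(\rho)}\leq Rt^{(1-r)/2}
\end{equation}
Let $\ep$ be the sum in parentheses in the theorem. As $\Hel\leq\sqrt2$, we may assume that $\ep\leq1$.
Set $U_0=V$ and $U_j=V_{4^jt}$ for $j\geq1$, and define
\begin{equation*}
\ep_j=2^{-jr}\ep,\quad\Theta_j=2^j\sqrt t,\quad\eta_j=\Theta_j^{\frac3{2m}}\ep_j,\quad\delta_j=\frac{c_0}{\Lambda^2\Theta_j^2},\quad\tau_j=1-\delta_j
\end{equation*}
where $c_0\in(0,1/2]$ is a small constant that depends only on $m$.
Then $\|U_j-V_*\|_{L^2(M_*)}\leq\ep_j$ and $\|U_j\|_\HS\leq\Theta_j\ep_j$ for all $j\geq0$.
Lemma \ref{lemma. interpolation} applies to $F_j=U_{j+1}-U_j$ with parameters $3\ep_j$ and $\Theta_j$.

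For almost every $\tau$, the series $\sum_{i\geq j}F_i$ converges to $V_*-U_j$ in $L^2(\mu_\tau)$.
Since $r\geq2/m$, we have $\eta_{j+1}\leq2^{-1/(2m)}\eta_j$. Hence
\begin{equation}
\label{eq. Gamma}
\Gamma_\tau(V_*-U_j)\leq\frac{C\Lambda^2\eta_j}{1-\tau}
\end{equation}
Define $Q(j,\tau)=G_\tau^{U_j}\#\mu_\tau$, so that $Q(0,0)=G_0^V\#\prob$.

\textbf{Step 1: advancing the time.}
Write $G_\tau=G_\tau^{U_j}$ and $Y_\tau=G_\tau(X_\tau)$.
The transport equation $\partial_\tau G_\tau+(\nabla G_\tau)U_j=0$ gives $\dot Y_\tau=\nabla G_\tau(X_\tau)(D-U_j(X_\tau,\tau))$.
Conditioning on $X_\tau$,
\begin{equation*}
\E[\nabla\phi(Y_\tau)\cdot\dot Y_\tau]=\int(V_*-U_j)\cdot\nabla(\phi\circ G_\tau)\,d\mu_\tau\leq\Gamma_\tau(V_*-U_j)\,\E[\phi(Y_\tau)^2]^{1/2}
\end{equation*}
By (\ref{eq. Gamma}) and Lemma \ref{lemma. Hellinger},
\begin{equation}
\label{eq. step 1}
\Hel\big(Q(0,0),Q(0,\tau_0)\big)\leq C\Lambda^2\eta_0\log\frac1{\delta_0},\qquad\Hel\big(Q(j,\tau_j),Q(j,\tau_{j+1})\big)\leq C\Lambda^2\eta_j
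\end{equation}

\textbf{Step 2: switching the field.}
Let $\tau=\tau_{j+1}$, $\delta=\delta_{j+1}$ and $B=\Theta_{j+1}\ep_j$.
Both $U_j$ and $U_{j+1}$ have $\HS$ norm at most $B$, and $\delta\Lambda^2B(1+B)\leq2c_0\ep_j$ because $\ep_j\leq1$.
For $i=0,1$, write $G_\tau^{U_{j+i}}(\x)=\x+g_i(\x)$.

The first two derivatives of the flow $G$ of a field $U$ evolve with velocities $\nabla U\,\nabla G$ and $\nabla^2U[\nabla G,\nabla G]+\nabla U\,\nabla^2G$.
Over a time interval of length $\delta$, (\ref{eq. derivatives}) keeps the operator norm of $\nabla G$ below $e^{c_1\Lambda B\delta}\leq2$ when $c_0$ is small.
Integrating these equations and the flow itself, and decreasing $c_0$ if necessary, we obtain
\begin{gather*}
|g_i|\leq\delta B\leq1,\qquad|\nabla g_i|+|\nabla^2g_i|\leq C\delta\Lambda^2B\leq\ep_j/2\\
|g_i-\delta\,U_{j+i}(\cdot,\tau)|\leq C\delta^2\Lambda B(1+B)\leq C\delta\ep_j/\Lambda
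\end{gather*}
For $s\in[0,1]$, let $H_s=\mathrm{id}+(1-s)g_0+sg_1$ and $Z_s=(\nabla H_s)^{-1}(g_1-g_0)$.
The inverse matrix has operator norm at most $2$. So $Z_s\in C_b^1$, with
\begin{equation*}
|\nabla Z_s|\leq C\ep_j,\qquad|Z_s|\leq2\delta|F_j(\cdot,\tau)|+C\delta\ep_j/\Lambda
\end{equation*}
Consider the path $Y_s=H_s(X_\tau)$. By Lemma \ref{lemma. parts} and the first bound of Lemma \ref{lemma. interpolation},
\begin{align*}
\E[\nabla\phi(Y_s)\cdot\dot Y_s]&=\int Z_s\cdot\nabla(\phi\circ H_s)\,d\mu_\tau\\
&\leq\Big(\|\nabla Z_s\|_{L^2(\mu_\tau)}+\frac\Lambda\delta\|Z_s\|_{L^q(\mu_\tau)}\Big)\E[\phi(Y_s)^2]^{1/2}\leq C\Lambda^2\eta_j\,\E[\phi(Y_s)^2]^{1/2}
\end{align*}
Lemma \ref{lemma. Hellinger} gives
\begin{equation}
\label{eq. step 2}
\Hel\big(Q(j,\tau_{j+1}),Q(j+1,\tau_{j+1})\big)\leq C\Lambda^2\eta_j
\end{equation}

\textbf{Step 3: the limit.}
Since $|G_{\tau_j}^{U_j}(X_{\tau_j})-X_1|\leq\delta_j(\Theta_j+|D|)\to0$, the distributions $Q(j,\tau_j)$ converge weakly to $P_*$.
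Summing (\ref{eq. step 1}) and (\ref{eq. step 2}) over $j$ and using lower semicontinuity,
\begin{equation*}
\Hel(G_0^V\#\prob,P_*)\leq C\Lambda^2\big(1+\log(\Lambda^2t)\big)\,t^{\frac3{4m}}\ep\leq C\Lambda^3t^{1/m}\ep\qedhere
\end{equation*}
\end{proof}

\subsection{Generalization error}

Norms of parameter functions are taken in $L^2(\rho)$.

\begin{lemma}
\label{lemma. regression}
For any $\rho$, any $\a\in L^2(\rho,\R^d)$ and any $0<t\leq n$,
\begin{equation*}
\E\Big[\|V_t^{(n)}-V_*\|_{L^2(M_*)}^2+\frac{\|\a_t^{(n)}\|^2}t\Big]\leq10\Big(\|V_\a-V_*\|_{L^2(M_*)}^2+\frac{\|\a\|^2}t+\frac{S^2t}n\Big)
\end{equation*}
\end{lemma}

\begin{proof}
We use a replace-one argument \cite{bousquet,lei}. Define
\begin{equation*}
\ell(\a,\x)=\int_0^1\E\big|V_\a((1-\tau)X_0+\tau\x,\tau)-(\x-X_0)\big|^2d\tau
\end{equation*}
so that $L^{(n)}=\frac1{2n}\sum_i\ell(\cdot,\x_i)$.
The function $\ell$ is convex in $\a$. Since $|V_\a|\leq\|\a\|$, the function $\sqrt\ell$ is $1$-Lipschitz in $\a$, and $\|\nabla_\a\ell\|\leq2\sqrt\ell$.
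By symmetry and the decrease of the loss, $\E\,\ell(\a_s^{(n)},\x_1)=2\,\E L^{(n)}(\a_s^{(n)})\leq S^2$ for all $s$.

Let $\a_s'$ be the trajectory obtained when $\x_1$ is replaced by an independent copy $\x_1'$.
The $n-1$ shared terms of the two losses have monotone gradients, so
\begin{equation*}
\|\a_t^{(n)}-\a_t'\|\leq\frac1n\int_0^t\Big(\sqrt{\ell(\a_s^{(n)},\x_1)}+\sqrt{\ell(\a_s',\x_1')}\Big)ds
\end{equation*}
The root mean square of the right side is at most $2St/n$. As $\a_t'$ is independent of $\x_1$,
\begin{equation*}
2\,\E L(\a_t^{(n)})=\E\,\ell(\a_t',\x_1)\leq\Big(\sqrt{2\,\E L^{(n)}(\a_t^{(n)})}+\frac{2St}n\Big)^2\leq2\,\E L^{(n)}(\a_t^{(n)})+\frac{8S^2t}n
\end{equation*}
By convexity, $t\big(L^{(n)}(\a_t^{(n)})-L^{(n)}(\a)\big)+\frac12\|\a_t^{(n)}-\a\|^2$ is nonincreasing in $t$, and so is at most $\frac12\|\a\|^2$.
With $\Delta=\|V_\a-V_*\|_{L^2(M_*)}^2+\|\a\|^2/t$, we conclude that
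\begin{equation*}
\E\|V_t^{(n)}-V_*\|_{L^2(M_*)}^2\leq\Delta+8S^2t/n
\end{equation*}
The same Lyapunov function for $L$ gives $\|\a_t-\a\|^2\leq t\Delta$, and thus $\|\a_t\|^2\leq4t\Delta$.
By monotonicity again,
\begin{equation*}
\|\a_t^{(n)}-\a_t\|\leq\int_0^t\|\nabla_\a L^{(n)}(\a_s)-\nabla_\a L(\a_s)\|\,ds
\end{equation*}
The integrand has second moment at most $2L(\a_s)/n\leq S^2/n$.
Hence $\E\|\a_t^{(n)}\|^2/t\leq8\Delta+2S^2t/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm. main} and Corollary \ref{cor. main}]
Lemma \ref{lemma. regression} with $\a=\a_t$, together with (\ref{eq. bias}), gives
\begin{equation}
\label{eq. L2 final}
\E\Big[\|V_t^{(n)}-V_*\|_{L^2(M_*)}^2+\frac{\|V_t^{(n)}\|_\HS^2}t\Big]\leq20\Big(\frac{R^2}{t^r}+\frac{S^2t}n\Big)
\end{equation}
Apply Theorem \ref{thm. stability} to $V=V_t^{(n)}$. The corollary follows from $T^{-r}=T/n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop. width}]
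Let $\hat\rho$ be the empirical feature distribution, and let $\hat V$ be the field with coefficient $\a_t$ and feature distribution $\hat\rho$. Then
\begin{equation*}
\E\|\a_t\|_{L^2(\hat\rho)}^2=\|\a_t\|^2,\qquad\E\|\hat V-V_t\|_{L^2(M_*)}^2\leq\|\a_t\|^2/N\leq R^2t^{-r}
\end{equation*}
So Lemma \ref{lemma. regression}, applied conditionally on $\hat\rho$, gives (\ref{eq. L2 final}) for the finite network up to an absolute factor.

The proof of Theorem \ref{thm. stability} uses $V_*\in\HS^r$ only through the existence of fields with the bounds (\ref{eq. bias}).
We apply it with the feature distribution $\rho'=(\rho+\hat\rho)/2$.
Passing from $\rho$ or $\hat\rho$ to $\rho'$ multiplies $\HS$ norms by at most $\sqrt2$.
Also, $\rho'$ satisfies Assumption \ref{assume} with a random constant $\Lambda'$ such that $\E[\Lambda'^{2m}]\leq2\Lambda^{2m}$.
Since $m\geq3$, we have $\E[\Lambda'^6]\leq2\Lambda^6$, and the Cauchy--Schwarz inequality concludes the proof.
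\end{proof}

\begin{proof}[Proof of Proposition \ref{prop. W2}]
We have $W_2(P_*,\Pi_A\#P_*)\leq e_A$.
There is a coupling of $P_*$ and $Q$ whose components differ with probability at most $h$, and after projection they differ by at most $2A$.
This gives the first two bounds.

For the third, we use the following result of \cite{yuanliu}: if $P_*$ has Poincar\'e constant $C_P$, then $W_2(gP_*,P_*)^2\leq2C_P\mathrm{Var}_{P_*}(g)$ for every probability density $g$ with respect to $P_*$.
Let $fP_*$ be the absolutely continuous part of $Q$. Put $\bar f=\min(f,4)$, $\beta=1-\int\bar f\,dP_*$ and $Q'=(\bar f+\beta)P_*$.
The elementary inequalities $(f-4)_+\leq2(\sqrt f-1)^2$ and $|\bar f-1|\leq3|\sqrt f-1|$ give $\beta\leq2h^2$ and $\mathrm{Var}_{P_*}(\bar f)\leq9h^2$.
Hence $W_2(P_*,Q')\leq6\sqrt{C_P}\,h$, and projection does not increase this distance.
Finally, $Q$ and $Q'$ share the mass $\bar fP_*$, so $W_2(\Pi_A\#Q',\Pi_A\#Q)\leq2A\sqrt\beta\leq3Ah$.
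\end{proof}

\begin{proof}[Proof of Theorem \ref{thm. fixed}]
Here $C$ may depend on everything except $n$.
Let $\varphi(\x,\tau)\in L^2(\rho)$ be the feature $\theta\mapsto\sigma(\w\cdot\x+u\tau+b)$.
Let $\Sigma=\int\varphi\otimes\varphi\,dM_*$, and let $\Sigma_n$ be its empirical version.
Acting on each coordinate, these operators are the Hessians of $L$ and $L^{(n)}$. Define
\begin{equation*}
\Omega=(\Sigma+1/n)^{1/2},\quad\Omega_n=(\Sigma_n+1/n)^{1/2},\quad\psi=\|\Omega^{-1}\varphi\|\leq\sqrt n,\quad d_n=1+\int\psi^2dM_*
\end{equation*}

\textbf{Effective dimension.}
Let $A=\lceil n^{1/(2m)}\rceil$ and divide $[-A,A]^d\times[0,1]$ into cubes of side $1/A$.
Approximate each feature by its Taylor polynomials of degree $m-1$ on these cubes, and by zero outside.
By (c) and independence, $X_0$ and $X_1$ have finite moments of order $2m$.
Together with (a), this bounds the mean squared error under $\rho\times M_*$ by $CA^{-2m}\leq C/n$.
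So the eigenvalues of $\Sigma$ beyond the first $CA^{2d+1}$ sum to at most $C/n$, and
\begin{equation*}
d_n=1+\mathrm{Tr}\big[\Sigma(\Sigma+1/n)^{-1}\big]\leq Cn^{\frac{2d+1}{2m}}
\end{equation*}

\textbf{Comparison of norms.}
In the spirit of \cite{guo}, let $\beta=\sqrt n\,\|\Omega^{-1}(\Sigma-\Sigma_n)\|_{\mathrm{HS}}$.
This is the norm of an average of $n$ centered i.i.d.\ Hilbert--Schmidt operators, each bounded by $2n$ and with second moment at most $nd_n$.
Expanding the fourth power gives $\E\beta^4\leq3d_n^2+4d_n$.
For every $y$,
\begin{equation*}
\|\Omega y\|^2-\|\Omega_ny\|^2=\langle y,(\Sigma-\Sigma_n)y\rangle\leq\beta\|\Omega y\|\|\Omega_ny\|
\end{equation*}
Therefore $\|\Omega\Omega_n^{-1}\|=\|\Omega_n^{-1}\Omega\|\leq1+\beta$.

\textbf{The trajectory.}
Let $\a=\a_T$ and $\zeta=-\nabla_\a L^{(n)}(\a)$. Since $T=n$,
\begin{equation*}
\a_T^{(n)}-\a=-e^{-n\Sigma_n}\a+\int_0^ne^{-s\Sigma_n}\zeta\,ds
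\end{equation*}
The spectral theorem gives $\|\Omega_ne^{-n\Sigma_n}\|\leq n^{-1/2}$ and $\|\Omega_n^2\int_0^ne^{-s\Sigma_n}ds\|\leq2$. Hence
\begin{equation*}
\|\Omega(\a_T^{(n)}-\a)\|\leq(1+\beta)^2\big(n^{-1/2}\|\a\|+2\|\Omega^{-1}\zeta\|\big)
\end{equation*}
The vector $\zeta$ is an i.i.d.\ average with mean $\Phi^*(V_*-V_T)$, and $\|\Omega^{-1}\Phi^*\|\leq1$.
Evaluating fields at $(X_\tau,\tau)$ with $\tau$ uniform on $[0,1]$, we get
\begin{align*}
\E\|\Omega^{-1}\zeta\|^2&\leq\|V_T-V_*\|_{L^2(M_*)}^2+\frac1n\E\big[|D-V_T|^2\psi^2\big]\\
&\leq3\|V_T-V_*\|_{L^2(M_*)}^2+\frac2n\E\big[|D-V_*|^2\psi^2\big]\leq3R^2n^{-r}+Cn^{\frac1m-1}d_n
\end{align*}
The last step uses (\ref{eq. bias}), H\"older's inequality with exponent $m$, and $\psi^2\leq n$.
By the Cauchy--Schwarz inequality, $\E\|\Omega(\a_T^{(n)}-\a)\|\leq Cd_n^{3/2}n^{\frac1{2m}-\frac r2}$.

For $V=V_T^{(n)}$ and $t=n$, the sum in parentheses in Theorem \ref{thm. stability} is at most $2\|\Omega(\a_T^{(n)}-\a)\|+3Rn^{-r/2}$.
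The expected error is therefore at most $Cn^{-r/2+(6d+9)/(4m)}$, and $6d+9\leq16d$.
For the last statement, apply Proposition \ref{prop. regular} with $r=1-\eta$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem \ref{thm. lower}]
Constants depend only on $d,m,r$. Note that $1\leq s\leq k$ and $s/k>r$.

\textbf{A family of admissible targets.}
Consider $P_*=(1+f)\N$, where $\int f\,d\N=0$ and $\|f\|_{C^s}\leq1/2$.
These targets satisfy Assumption \ref{assume} with a common $\Lambda$.
Comparing with $\N$, whose Poincar\'e constant is $1$, gives $C_P\leq3$.
We show that their norms $\|V_*\|_{\HS^r}$ are uniformly bounded.

Let $\varsigma^2=\tau^2+(1-\tau)^2$ and $Z=((1-\tau)X_1-\tau X_0)/\varsigma$. Then
\begin{equation*}
X_1=\frac{\tau X_\tau}{\varsigma^2}+\frac{(1-\tau)Z}\varsigma,\qquad D=\frac{(2\tau-1)X_\tau}{\varsigma^2}+\frac Z\varsigma
\end{equation*}
Under $\N\times\N$, the variable $Z$ is a unit Gaussian independent of $X_\tau$. Bayes' formula gives
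\begin{equation*}
V_*(\x,\tau)=\frac{(2\tau-1)\x}{\varsigma^2}+\frac{\E[Zf(Y)]}{\varsigma\,(1+\E[f(Y)])},\qquad Y=\frac{\tau\x}{\varsigma^2}+\frac{(1-\tau)Z}\varsigma,\quad Z\sim\N
\end{equation*}
This expression is $C^s$ on $\R^d\times[-1,2]$, and its derivatives up to order $s$ are bounded by $C(1+|\x|)^s$.

For $A\geq1$, multiply it by a smooth cutoff that equals $1$ on $\{|\x|\leq A\}\times[0,1]$ and is supported in $\{|\x|\leq2A\}\times(-1,2)$.
The product has $C^s$ norm at most $CA^s$, and it is within $C_jA^{-j}$ of $V_*$ in $L^2(M_*)$ for every $j$.
Next, convolve with a smooth compactly supported kernel of width $\omega\leq1$, with integral one and vanishing moments of orders $1,\dots,s-1$.
This changes the field by at most $CA^s\omega^s$ uniformly, and the result has $W^k$ norm at most $CA^{s+d}\omega^{s-k}$.
Taking $\omega=t^{-1/(2k)}$ and $A$ an arbitrarily small power of $t$ verifies the hypothesis of Lemma \ref{lemma. Sobolev} with $r_0=s/k$, uniformly in $f$.
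Hence $\|V_*\|_{\HS^r}\leq R$ for a common $R$.

\textbf{Testing.}
The rest is Assouad's argument \cite{tsybakov,weed}.
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$.
Let $J=\lceil n^{1/(2s+d)}\rceil$ and $\psi_j(\x)=\psi(J\x-j)$ for $j\in\{0,\dots,J-1\}^d$.
For a sign vector $e$, define
\begin{equation*}
dP_e=d\N+c_2J^{-s}\sum_je_j\psi_j(\x)\,d\x
\end{equation*}
For small $c_2$, every $P_e$ belongs to the family above.
If $e,e'$ differ in one sign, then $\mathrm{KL}(P_e\|P_{e'})\leq\chi^2(P_e\|P_{e'})\leq Cc_2^2J^{-2s-d}\leq1/(4n)$.
By Pinsker's inequality, any test between them based on $n$ samples has average error probability at least $1/4$.

Estimate $e_j$ by the sign of $\int\psi_j\,d(\hat Q-\N)$.
Whenever this sign is wrong, $|\int\psi_j\,d(\hat Q-P_e)|\geq c_2J^{-s-d}\int\psi^2$.
Averaging over $e$ shows that for some $e$,
\begin{equation*}
\E\sum_j\Big|\int\psi_j\,d(\hat Q-P_e)\Big|\geq cJ^{-s}
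\end{equation*}
Every function $\sum_j\pm\psi_j$ is bounded by $C$ and is $CJ$-Lipschitz.
So the sum is at most $C\,\Hel(P_e,\hat Q)$, and also at most $CJ\,W_1(P_e,\hat Q)$. This gives both bounds.
\end{proof}

\begin{thebibliography}{99}

\bibitem{albergo}
{\sc Albergo, M.~S., and Vanden-Eijnden, E.}
Building normalizing flows with stochastic interpolants.
In {\em International Conference on Learning Representations} (2023).

\bibitem{benton}
{\sc Benton, J., Deligiannidis, G., and Doucet, A.}
Error bounds for flow matching methods.
{\em arXiv:2305.16860} (2023).

\bibitem{bousquet}
{\sc Bousquet, O., and Elisseeff, A.}
Stability and generalization.
{\em Journal of Machine Learning Research 2} (2002), 499--526.

\bibitem{fukumizu}
{\sc Fukumizu, K., Suzuki, T., Isobe, N., Oko, K., and Koyama, M.}
Flow matching achieves almost minimax optimal convergence.
In {\em International Conference on Learning Representations} (2025).

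\bibitem{gaur}
{\sc Gaur, M., Trivedi, P., Aeron, S., Bedi, A.~S., Atia, G.~K., and Aggarwal, V.}
Generative modeling with continuous flows: Sample complexity of flow matching.
{\em arXiv:2611.01559} (2026).

\bibitem{guo}
{\sc Guo, Z.-C., Lin, S.-B., and Zhou, D.-X.}
Learning theory of distributed spectral algorithms.
{\em Inverse Problems 33}, 7 (2017), 074009.

\bibitem{he}
{\sc He, Y., Yin, Q., Cao, Y., Fan, J., and Liu, H.}
A theory on flow matching with neural networks.
{\em arXiv:2606.10089} (2026).

\bibitem{hornik}
{\sc Hornik, K., Stinchcombe, M., and White, H.}
Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks.
{\em Neural Networks 3}, 5 (1990), 551--560.

\bibitem{huang}
{\sc Huang, D.~Z., Huang, J., and Lin, Z.}
Convergence analysis of probability flow ODE for score-based generative models.
{\em arXiv:2404.09730} (2024).

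\bibitem{kunkel}
{\sc Kunkel, L.}
Distribution estimation via flow matching with Lipschitz guarantees.
{\em arXiv:2509.02337} (2025).

\bibitem{lei}
{\sc Lei, Y., and Ying, Y.}
Fine-grained analysis of stability and generalization for stochastic gradient descent.
In {\em International Conference on Machine Learning} (2020).

\bibitem{li}
{\sc Li, P., Li, Z., Zhang, H., and Bian, J.}
On the generalization properties of diffusion models.
In {\em Advances in Neural Information Processing Systems} (2023).

\bibitem{liero}
{\sc Liero, M., Mielke, A., and Savar\'e, G.}
Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures.
{\em Inventiones Mathematicae 211} (2018), 969--1117.

\bibitem{lin}
{\sc Lin, J., Rudi, A., Rosasco, L., and Cevher, V.}
Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces.
{\em Applied and Computational Harmonic Analysis 48}, 3 (2020), 868--890.

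\bibitem{liu}
{\sc Liu, X., Gong, C., and Liu, Q.}
Flow straight and fast: Learning to generate and transfer data with rectified flow.
{\em arXiv:2209.03003} (2022).

\bibitem{yuanliu}
{\sc Liu, Y.}
The Poincar\'e inequality and quadratic transportation-variance inequalities.
{\em Electronic Journal of Probability 25} (2020).

\bibitem{mena}
{\sc Mena, G., Kuchibhotla, A.~K., and Wasserman, L.}
Statistical properties of rectified flow.
{\em arXiv:2511.03193} (2025).

\bibitem{weed}
{\sc Niles-Weed, J., and Berthet, Q.}
Minimax estimation of smooth densities in Wasserstein distance.
{\em The Annals of Statistics 50}, 3 (2022), 1519--1540.

\bibitem{rudi}
{\sc Rudi, A., and Rosasco, L.}
Generalization properties of learning with random features.
In {\em Advances in Neural Information Processing Systems} (2017).

\bibitem{stephanovitch}
{\sc St\'ephanovitch, A.}
Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities.
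{\em arXiv:2604.06065} (2026).

\bibitem{tsybakov}
{\sc Tsybakov, A.~B.}
{\em Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{yang}
{\sc Yang, H.}
A mathematical framework for learning probability distributions.
{\em Journal of Machine Learning 1}, 4 (2022).
Statement numbers refer to {\em arXiv:2212.11481}.

\bibitem{zhou}
{\sc Zhou, Y.}
Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching.
{\em arXiv:2607.08757} (2026).

\end{thebibliography}

\end{document}
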